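# Fair Influence Maximization: An Elementary Impossibility Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions that spread information through a social network may serve some communities much better than others. Rahmattalabi et al. (2021) proposed six principles for a welfare function that ranks such interventions, and showed that no function obeys all six. Their proof combines the classical characterization of isoelastic welfare functions, a network with 300 vertices, and a numerical check. We give a proof that compares four seed sets on eleven isolated vertices. It uses no outside result and only two of the principles: independence of unconcerned individuals and utility gap reduction. Since the network has no edges, it also shows that their positive result for disconnected communities needs an additional hypothesis, which we supply.

## 1 Introduction

Public health programs often train a few people and rely on them to inform the rest of a population. The choice of these people determines both how far the information travels and which communities receive it. A welfare function lets a decision-maker weigh the two concerns, so it is useful to know which requirements such a function can meet.

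Rahmattalabi et al. (2021) list six requirements. Five are adapted from cardinal welfare theory. The sixth, *utility gap reduction*, favors moving an influencer whenever this narrows the gap between the best-off and worst-off communities at no cost in total influence. Their main theorem (their Proposition 2) states that every welfare function obeying the first five principles violates the sixth on some instance. The proof has three steps. A characterization theorem reduces the problem to the isoelastic functions $W_\alpha$ with $\alpha<1$. A 300-vertex network then provides two solutions to compare. Finally, the sign of their welfare difference is read from plots against $\alpha$.

We replace these steps with one observation: whether a transfer between two communities narrows the gap can depend on the utility of a third. The independence principle forbids a welfare comparison from depending on that utility. Our contributions are the following. *(i)* We prove the theorem from this observation alone, on one instance that works for every welfare function and every spread probability (Proposition 1). *(ii)* We exhibit one pair of solutions that all isoelastic functions rank against gap reduction, with no numerical step (Proposition 2). *(iii)* We consider the weaker principle that covers only transfers preserving the ranking of the communities. The impossibility persists for it on general networks (Proposition 3), but the principle is satisfied when communities are disconnected (Proposition 4). Only *(i)* is needed for the theorem.

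**Related Work.** The model, the principles and the theorem are those of Rahmattalabi et al. (2021), and theirs is the only earlier proof we know. Rui et al. (2023) develop scalable algorithms for the resulting objective. The characterization of isoelastic functions goes back to Debreu and Gorman; see Heidari et al. (2018) for a statement. Fish et al. (2019) show that optimizing welfare can widen gaps in access to information. Their Proposition 3.2 already uses an edgeless graph as a counterexample, for a different property.

Our arguments also draw on familiar ideas in inequality measurement. Small examples have long been used to show that inequality indices behave inconsistently across subgroups (Cowell 1988). Ours is an example in this spirit for the range, arranged so that each comparison moves a single influencer. Proposition 2 uses the known link between a positive third derivative and sensitivity to transfers among the worse-off (Shorrocks and Foster 1987).

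## 2 Problem Formulation

An *instance* consists of a graph on $N$ vertices, a partition of the vertices into communities $1,\dots,C$ of sizes $N_1,\dots,N_C$, a budget $K$, and a probability $p\in[0,1]$. A *solution* is a set $\mathcal A$ of at most $K$ vertices, called influencers or seeds. Influence follows the Independent Cascade Model (Kempe, Kleinberg, and Tardos 2003): the seeds start active, and a vertex that becomes active has one independent chance, with probability $p$, to activate each neighbor.

The *utility* $u_c(\mathcal A)$ is the expected fraction of community $c$ that ends up active. The *total utility* and *utility gap* of a utility vector $\mathbf u$ are

$$T(\mathbf u)=\sum_c N_cu_c,\qquad \Delta(\mathbf u)=\max_c u_c-\min_c u_c .$$

Two solutions are *neighboring* if one arises from the other by replacing a single seed with a vertex of another community. The pair is *order-preserving* if the communities can be numbered so that both utility vectors are nondecreasing. Communities are *disconnected* if no edge joins two of them.

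## 3 Fair Influence Maximization

### 3.1 Welfare Principles

A welfare function $W$ assigns a value to each vector of $N$ individual utilities. When evaluating a solution, every individual is given the utility of their community, and we write such vectors with one entry per community. The principles of Rahmattalabi et al. (2021), in their numbering, are as follows.

**(1) Monotonicity.** Raising some utilities and lowering none strictly increases $W$.

**(2) Symmetry.** Permuting the individuals leaves $W$ unchanged.

**(3) Independence of Unconcerned Individuals.** Write $\mathbf u|^i b$ for $\mathbf u$ with the utility of individual $i$ set to $b$. For all $\mathbf u,\mathbf u',i,b,b'$,

$$W(\mathbf u|^i b)<W(\mathbf u'|^i b)\iff W(\mathbf u|^i b')<W(\mathbf u'|^i b').$$

**(4) Affine Invariance.** Applying the same increasing affine map to all utilities leaves welfare comparisons unchanged.

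**(5) Influence Transfer.** Let $\mathbf u,\mathbf u'$ come from an order-preserving pair of neighboring solutions, numbered so that both are nondecreasing. If $\sum_{k\le c}N_k(u'_k-u_k)\ge0$ for every $c$, and $u'_c>u_c$ for some $c$, then $W(\mathbf u)<W(\mathbf u')$.

**(6) Utility Gap Reduction.** Let $\mathbf u,\mathbf u'$ come from neighboring solutions. If $T(\mathbf u')\ge T(\mathbf u)$ and $\Delta(\mathbf u')<\Delta(\mathbf u)$, then $W(\mathbf u)<W(\mathbf u')$.

For $\alpha<1$, the *isoelastic* welfare function is $W_\alpha(\mathbf u)=\sum_cN_cf_\alpha(u_c)$, where $f_\alpha(x)=x^\alpha/\alpha$ for $\alpha\ne0$ and $f_0(x)=\log x$. All utilities in our examples lie strictly between 0 and 1, so these values are finite.

### 3.2 Independence and Gap Reduction

Our main result is that principles 3 and 6 already conflict. All proofs appear in Appendix A.

**Proposition 1.** *There is an instance with eleven vertices, three communities and no edges on which every welfare function obeying principle 3 violates utility gap reduction. In particular, every welfare function obeying principles 1–5 violates utility gap reduction on some instance.*

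Informally, the first and third communities each have utility $1/3$ or $2/3$, and the second stays strictly between these levels. The gap is therefore smaller when the first and third communities are level than when they differ. Gap reduction asks the first community to match the third, while independence requires that the third be ignored.

Proposition 1 involves two comparisons and does not say which one a given function fails. For the isoelastic family it is always the same one.

**Proposition 2.** *The same instance has neighboring solutions with utility vectors $\mathbf u,\mathbf u'$ such that $T(\mathbf u)=T(\mathbf u')$ and $\Delta(\mathbf u)<\Delta(\mathbf u')$, but $W_\alpha(\mathbf u)<W_\alpha(\mathbf u')$ for every $\alpha<1$.*

### 3.3 The Role of Network Structure

In the original 300-vertex example, the communities have equal sizes and the transfer preserves their ranking. The theorem does not ask for either feature, but our argument can provide both.

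**Proposition 3.** *There is an instance with four communities of equal size on which every welfare function obeying principle 3 violates utility gap reduction for an order-preserving pair.*

Rahmattalabi et al. (2021, Proposition 3) also assert that principles 1–5 imply principle 6 when communities are disconnected. The communities of an edgeless graph are disconnected. Hence, by our Proposition 1, this conclusion fails for every function obeying principle 3, including every $W_\alpha$. Their proof applies principle 5 without checking that the pair is order-preserving. With that hypothesis added, their argument goes through.

**Proposition 4.** *If the communities are disconnected, every welfare function obeying principle 5 satisfies utility gap reduction for all order-preserving pairs. This includes every $W_\alpha$ with $\alpha<1$, on positive utility vectors.*

We close with two remarks.

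**Remark 1 (Other Welfare Orderings).** The classical characterization of isoelastic functions assumes continuity, and uses invariance under scaling where principle 4 also allows shifts (see Heidari et al. 2018). These differences do not affect Proposition 1, which assumes neither continuity nor invariance. Its proof applies to any asymmetric strict preference obeying principle 3, such as leximin.

**Remark 2 (Other Diffusion Models).** Nothing spreads on an edgeless graph. Propositions 1 and 2 therefore hold for every $p$, and for every model in which influence travels only along edges.

## Ethics Statement and Broader Impact

These are worst-case results, and they do not bear on the experimental performance of isoelastic objectives. They do show that separation between communities is not enough to guarantee gap reduction. A decision-maker who cares about the gap should measure it directly.

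## A Omitted Proofs from Section 3

**Proof of Proposition 1.** Take eleven isolated vertices in communities of sizes $3,5,3$, and let $K=6$. The utility of a community is the fraction of its vertices that are seeds. Consider the following solutions, where each primed one is obtained from the row above it by moving one seed from community 2 to community 1.

| Seeds per community | Utility vector | Total $T$ | Gap $\Delta$ |
|---|---|---|---|
| $(1,3,1)$ | $\mathbf u=(1/3,\ 3/5,\ 1/3)$ | $5$ | $4/15$ |
| $(2,2,1)$ | $\mathbf u'=(2/3,\ 2/5,\ 1/3)$ | $5$ | $5/15$ |
| $(1,3,2)$ | $\mathbf v=(1/3,\ 3/5,\ 2/3)$ | $6$ | $5/15$ |
| $(2,2,2)$ | $\mathbf v'=(2/3,\ 2/5,\ 2/3)$ | $6$ | $4/15$ |

If $W$ satisfies utility gap reduction on this instance, then

$$W(\mathbf u')<W(\mathbf u)\qquad\text{and}\qquad W(\mathbf v)<W(\mathbf v').$$

On both sides of the first inequality, raise the utilities of the members of community 3 from $1/3$ to $2/3$, one member at a time. By principle 3, each step preserves the inequality. We obtain $W(\mathbf v')<W(\mathbf v)$, which contradicts the second inequality. ∎

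**Proof of Proposition 2.** Take $\mathbf u,\mathbf u'$ from the table. Write $f=f_\alpha$, and let $g(t)=f(\tfrac12+t)-f(\tfrac12-t)$ for $0\le t<\tfrac12$. Since $f'''(x)=(\alpha-1)(\alpha-2)x^{\alpha-3}>0$, we have

$$g''(t)=f''(\tfrac12+t)-f''(\tfrac12-t)>0\qquad\text{for } t>0.$$

Thus $g$ is strictly convex with $g(0)=0$, and so $g(\tfrac1{10})<\tfrac35\,g(\tfrac16)$. It follows that

$$W_\alpha(\mathbf u')-W_\alpha(\mathbf u)=3g(\tfrac16)-5g(\tfrac1{10})>0. \qquad ∎$$

**Proof of Proposition 3.** Let $p=1$ and $K=2$. Take the disjoint union of four cliques $X,Y,L,H$ whose numbers of vertices in the four communities are, respectively,

$$(2,6,7,0),\qquad(3,4,8,0),\qquad(0,0,0,1),\qquad(0,0,0,9).$$

Add isolated vertices to bring each community to size 15. Choose $x\in X$ in community 1, $y\in Y$ in community 2, $\ell\in L$ and $h\in H$. Each of these seeds activates exactly its own clique, which gives the following values.

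| Solution | Utility vector | Total $T$ | Gap $\Delta$ |
|---|---|---|---|
| $\{x,\ell\}$ | $\mathbf u=(2,6,7,1)/15$ | $16$ | $6/15$ |
| $\{y,\ell\}$ | $\mathbf u'=(3,4,8,1)/15$ | $16$ | $7/15$ |
| $\{x,h\}$ | $\mathbf v=(2,6,7,9)/15$ | $24$ | $7/15$ |
| $\{y,h\}$ | $\mathbf v'=(3,4,8,9)/15$ | $24$ | $6/15$ |

The first two solutions are neighboring and order-preserving, as are the last two. Gap reduction for these pairs gives $W(\mathbf u')<W(\mathbf u)$ and $W(\mathbf v)<W(\mathbf v')$. Applying principle 3 to each member of community 4 turns the first inequality into $W(\mathbf v')<W(\mathbf v)$, a contradiction. ∎

**Proof of Proposition 4.** Suppose that moving a seed from community $j$ to community $i$ changes $\mathbf u$ to $\mathbf u'$, where both vectors are nondecreasing, $T(\mathbf u')\ge T(\mathbf u)$ and $\Delta(\mathbf u')<\Delta(\mathbf u)$. Because the communities are disconnected, $u'_i\ge u_i$, $u'_j\le u_j$, and all other utilities are unchanged. The gap shrinks, so $u'_1>u_1$ or $u'_C<u_C$. Hence $i=1$ or $j=C$, and in either case $i<j$.

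Let $D_c=\sum_{k\le c}N_k(u'_k-u_k)$. This equals $0$ for $c<i$, equals $N_i(u'_i-u_i)$ for $i\le c<j$, and equals $T(\mathbf u')-T(\mathbf u)$ for $c\ge j$. So every $D_c$ is nonnegative. Since $\mathbf u'\ne\mathbf u$ and the total does not fall, some utility strictly rises. Principle 5 now gives $W(\mathbf u)<W(\mathbf u')$.

It remains to check that $W_\alpha$ obeys principle 5. We use the standard Abel summation argument from majorization theory (see Niculescu and Popovici 2006). Let $\mathbf u\ne\mathbf u'$ be positive, nondecreasing vectors with every $D_c\ge0$. The slopes $s_c=f_\alpha'(u'_c)$ are positive and nonincreasing in $c$. By strict concavity of $f_\alpha$,

$$W_\alpha(\mathbf u')-W_\alpha(\mathbf u)>\sum_c s_cN_c(u'_c-u_c)=s_CD_C+\sum_{c<C}(s_c-s_{c+1})D_c\ge0. \qquad ∎$$
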